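# Federable Covering Sets for Robust Reinforcement Learning in Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—The FedRQ algorithm of Hwang and Hong averages local Q tables and thereby learns the worst-case optimal Q function for a covering set centered at the average environment, which no agent observes. We determine which covering sets can be learned in this way when the local update is arbitrary. Among continuous rules that are compatible with merging states, the nontrivial answers are exactly those whose worst-case value is the worst neighboring value plus an Orlicz mean, with a generator satisfying one explicit differential inequality. This family is infinite-dimensional, yet its only $f$-divergence balls are the sets of FedRQ. For every rule outside the family, arbitrarily small heterogeneity can cause an error of almost the entire value range. We give a convergent algorithm for the whole family, and a sample-based version with linear speedup for a large subfamily. Finally, for $K$ agents, heterogeneity $\kappa$ and horizon $H$, the least normalized conservatism of a learnable set covering all agents is $\Theta(\min\{1,\kappa H,\kappa K\sqrt H\})$.

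**Index Terms**—Federated reinforcement learning, robust reinforcement learning, covering sets, convex level sets.

## 1 Introduction

Federated Reinforcement Learning (FRL) lets several agents train one policy while keeping their trajectories private. In the tabular setting, each agent updates a Q table from its own environment, and a server periodically averages the tables. When the environments differ, this procedure solves the Markov Decision Process (MDP) with the averaged transition kernel [2]. The resulting value need not be attainable in any actual environment.

Hwang and Hong [1] address this by optimizing the worst case over a *covering set*, which surrounds the averaged kernel and contains all local kernels. Their algorithm, FedRQ, solves this robust problem by averaging alone. It works because, once the agents agree on which states are adjacent, the worst-case value over their set is affine in the kernel.

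A smaller covering set would give a less conservative policy, but its worst-case value is generally not affine. This raises the question studied here: *which covering sets can be learned by averaging Q tables, if the local update may be designed freely?*

### 1.1 Related Works

Robust dynamic programming originates in [3], [4]. Model-free learning for contamination sets was developed in [5], and contamination was restricted to neighboring states in [6]. Nonlinear temporal-difference updates appear in risk-sensitive RL [7], [8]. Clavier et al. [9] interpret the expectile update as robust RL and combine it with domain randomization.

For heterogeneous FRL, convergence rates are given in [2], [10]. Closest to our question, Zhang et al. [11] average local robust Bellman operators. They observe that the limit generally differs from the robust value of the averaged kernel, and they adopt that limit as their objective. Their observation concerns one local update and does not decide whether another could succeed.

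Our analysis draws on the theory of risk measures with convex level sets. Weber [12] represented such measures by a separation argument. Among coherent risk measures that depend only on the law of the outcome, expectiles are the only elicitable ones [13]–[15]. Without translation invariance one obtains Orlicz premia [16], [17]. These classifications do not include the set of FedRQ, whose worst case also depends on the worst neighboring state, even if that state has probability zero. We classify the functionals with this additional dependence.

### 1.2 Contribution

We call a covering rule *federable* if some local update makes averaging converge to its robust optimum. Our results are as follows.

- We classify the federable rules and give an algorithm, FedOQ, that learns each of them (Theorem 1). The contamination sets of [1] are the only federable $f$-divergence balls (Corollary 1).
- We prove that every other rule admits nearly identical environments on which averaging errs by almost the full value range (Theorem 2).
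- We give a one-sample update with linear speedup for an infinite-dimensional subfamily (Theorem 3). We also identify what remains learnable without common neighboring sets (Corollary 2).
- We determine, up to a constant factor, the least conservatism of a federable rule that covers all agents (Theorem 4). The set of FedRQ is order-optimal when $K\ge\sqrt H$, and an expectile set is order-optimal when $K\le\sqrt H$.

### 1.3 Outline

Section 2 recalls the setting and FedRQ. Section 3 proves the classification and the failure of all other rules. Section 4 treats sample-based learning, Section 5 compares conservatism, and Section 6 concludes.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$, $\Delta_N$ for the probability simplex on a finite set $N$, and $\delta_x$ for a point mass. Random variables denoted by $X$ or $W$ take finitely many values.

### 2.1 FRL with Environment Heterogeneity

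A *federation* consists of $K\ge2$ finite MDPs $\mathcal M_k=\langle\mathcal S,\mathcal A,P_k,r,\gamma\rangle$ with $r\in[0,1]$ and $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$, and let $\bar{\mathcal M}$ be the MDP with kernel $\bar P=\frac1K\sum_kP_k$. The federation has *heterogeneity at most* $\kappa$ if $P_k\ge(1-\kappa)\bar P$ entrywise for all $k$.

The neighboring sets are
$$\mathcal N_k^s=\Big\{s':\sum_aP_k(s'|s,a)>0\Big\},\qquad \mathcal N^s=\bigcup_k\mathcal N_k^s .$$
Except in Corollary 2, all federations satisfy the following assumption of [1].

**Assumption 1.** $\mathcal N_1^s=\dots=\mathcal N_K^s$ for every $s$.

A *table* is a function $Q:\mathcal S\times\mathcal A\to[0,H]$, and $V_Q(s)=\max_aQ(s,a)$. The agents start from a common table $Q_0$. After every $E$ local steps, their tables $Q_t^k$ are replaced by the mean $\bar Q_t=\frac1K\sum_kQ_t^k$.

### 2.2 The Baseline Algorithm: FedRQ

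For $p=\bar P(\cdot|s,a)$ and $N=\mathcal N^s$, the covering set of [1] is
$$\mathcal P_\omega(p)=(1-\omega)p+\omega\Delta_N .$$
It contains every $P_k(\cdot|s,a)$ when $\omega\ge\kappa$. In FedRQ, agent $k$ moves $Q(s,a)$ toward
$$r(s,a)+\gamma(1-\omega)\sum_{s'}P_k(s'|s,a)V_Q(s')+\gamma\omega\min_{s'\in\mathcal N_k^s}V_Q(s').$$
The error bound given in [1] after $t$ steps is $O(EH^3/t)$.

## 3 Main Idea

If two environments have the same robust Q table, agents holding that table have no reason to change it. The averaged environment must therefore have this table as well. We show that this necessary condition is also sufficient, and we solve it explicitly.

### 3.1 Federable Covering Rules

**Definition 1.** A *covering rule* $\mathcal U$ assigns a compact convex set $\mathcal U_N(p)\subseteq\Delta_N$ to every finite $N$ and $p\in\Delta_N$. Writing
$$\rho(p,v)=\min_{q\in\mathcal U_N(p)}q\cdot v,\qquad v\in\mathbb R^N,$$
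we require:

- **(R1)** $p\in\mathcal U_N(p)$.
- **(R2)** $\rho(p,v)$ is continuous in $p$.
- **(R3)** For every surjection $\varphi:N\to N'$, the push-forward satisfies $\varphi_*\mathcal U_N(p)=\mathcal U_{N'}(\varphi_*p)$.

Condition (R3) says that covering commutes with merging next states. Examples are $\mathcal P_\omega$, including the *full rule* $\mathcal P_1(p)=\Delta_N$, and the balls $\{q:D_f(q\|p)\le\epsilon\}$ for closed convex $f$ with $f(1)=0$. For these balls, (R3) follows from data processing and from splitting mass in proportion to $p$. Condition (R2) holds because a finite, lower semicontinuous convex function on a simplex is continuous [18, Thm. 10.2]. Sets that use a metric on the states, such as Wasserstein balls, are outside Definition 1.

For an MDP $\mathcal M$ with kernel $P$, apply the rule to each row on that MDP's own neighboring set. The robust Bellman operator
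$$\mathcal T_{\mathcal M}Q(s,a)=r(s,a)+\gamma\rho\big(P(\cdot|s,a),V_Q\big)$$
is a $\gamma$-contraction, and its fixed point $Q^\star_{\mathcal M}$ is the optimal worst-case Q function [3], [4]. As in [1], the federation seeks $Q^\star:=Q^\star_{\bar{\mathcal M}}$. We write $\bar{\mathcal T}=\mathcal T_{\bar{\mathcal M}}$.

**Definition 2.** Fix $K$, $E$ and $\gamma$. An *averaging algorithm* uses local updates $Q^k\leftarrow\Phi_t(\mathcal M_k,Q^k)$ that are arbitrary except for
$$\Phi_t(\mathcal M,Q^\star_{\mathcal M})=Q^\star_{\mathcal M}.\tag{1}$$
A rule is *federable* if some averaging algorithm achieves $\bar Q_t\to Q^\star$ for every federation and every initial table.

**Remark 1.** Condition (1) is forced for updates $Q+\lambda_tG(\mathcal M,Q)$ with $G$ continuous in $Q$, $\lambda_t>0$ and $\sum_t\lambda_t=\infty$, since identical agents can converge only to a zero of $G$. Our negative results use only that a table optimal for every agent is left unchanged. They therefore persist under median or minimum aggregation. They do not concern protocols that also exchange kernels or dual variables.

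### 3.2 The Proposed FedOQ

**Definition 3.** A concave increasing bijection $\psi:[0,\infty)\to[0,\infty)$ is *admissible* if, for some $\alpha\in(0,1]$,
$$(w-1)\psi'(w)\ge\alpha\big(\psi(w)-1\big)\quad\text{wherever }\psi'(w)\text{ exists}.\tag{2}$$
The *Orlicz mean* $[W]_\psi$ of $W\ge0$ is the unique $d>0$ with $\mathbb E\psi(W/d)=1$, or $0$ if $W=0$ almost surely. The *Orlicz rule* generated by $\psi$ is defined by
$$\rho(p,v)=m+[v-m]_\psi,\qquad m=\min_Nv,\tag{3}$$
where the expectation is taken under $p$.

Three examples are the following.

- $\psi(w)=(1-\omega)w$ gives $\mathcal P_\omega$.
- $\psi(w)=\min\{w,1+\beta(w-1)\}$ with $\beta\in(0,1]$ gives the expectile of level $\beta/(1+\beta)$. Its set is $\mathcal E_\beta(p)=\{q\in\Delta_N:zp\le q\le zp/\beta\text{ for some }z>0\}$ [19].
- $\psi(w)=\min\{w/2,\sqrt w\}$ satisfies (2) with $\alpha=1/2$, but not with $\alpha=1$.

Given a table $Q$ and a pair $(s,a)$, put
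$$m=\min_{\mathcal N^s}V_Q,\qquad W(s')=\gamma\big(V_Q(s')-m\big),\qquad d=Q(s,a)-r(s,a)-\gamma m.\tag{4}$$
By Assumption 1, every agent can compute these quantities. Define
$$g(W,d)=\begin{cases}H\,\dfrac{\psi(W/d)-1}{\psi(H/d)},&d>0,\\[2mm] W-d,&d\le0.\end{cases}$$

**Local update:** With positive step sizes satisfying $\lambda_t\to0$ and $\sum_t\lambda_t=\infty$, agent $k$ replaces $Q$ by $Q+\lambda_tF_k(Q)$, clipped to $[0,H]$, where
$$F_k(Q)(s,a)=\sum_{s'\in\mathcal N^s}P_k(s'|s,a)\,g\big(W(s'),d\big).$$

**Global update:** The server averages the tables every $E$ steps.

The increment $F_k$ is linear in $P_k$, although the value (3) generally is not.

### 3.3 Theoretical Analysis

**Theorem 1** (Classification). *For a covering rule $\mathcal U$, the following are equivalent:*

1. *$\mathcal U$ is federable.*
2. *For every $N$ and $v$, the map $p\mapsto\rho(p,v)$ has convex level sets.*
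3. *$\mathcal U$ is the full rule or an Orlicz rule.*

*Every admissible $\psi$ generates a covering rule, distinct generators give distinct rules, and FedOQ learns each of them.*

*Proof.* The supporting Lemmas 1–4 follow this proof. Lemma 2 gives $2\Rightarrow3$ and the uniqueness of $\psi$. Lemma 3 shows that every admissible $\psi$ occurs. Lemma 4 gives $3\Rightarrow1$ for Orlicz rules. For the full rule, all agents have the same Bellman operator, so value iteration suffices.

To prove $1\Rightarrow2$, rescale so that $v\in[0,1]^N$. Let $\mathcal M(p)$ have absorbing states $i\in N$ with reward $(1-\gamma)v_i$, and one further state $o$ with reward $0$. At $o$, the first action has transition law $p$ and the second has the uniform law on $N$. The neighboring set of $o$ is then $N$ for every $p$. The only entry of the optimal table that depends on $p$ is $\gamma\rho(p,v)$.

Suppose $\rho(p_1,v)=\rho(p_2,v)$. Give $\mathcal M(p_1)$ to one agent and $\mathcal M(p_2)$ to the others, and start from their common optimal table. By (1) it never changes, so federability implies
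$$\rho\big(\tfrac1Kp_1+\tfrac{K-1}Kp_2,\,v\big)=\rho(p_1,v).$$
Each level set is thus closed and contains a point strictly between any two of its points. Such a set is convex. ∎

**Lemma 1.** *For any covering rule, $\rho(p,v)$ depends only on the law of $X=v(i)$, $i\sim p$, and on $m=\min_Nv$. Denote it by $R(X,m)$. Then $m\le R(X,m)\le\mathbb EX$, and $R(\theta X+b,\theta m+b)=\theta R(X,m)+b$ for $\theta>0$. Moreover, $R$ is nondecreasing and concave in the pair $(X,m)$.*

*Proof.* Applying (R3) with $\varphi=v$ shows that $\rho$ depends only on the law of $X$ and the set $v(N)$. It remains to show that a state $j$ with $p_j=0$ and $v_j>m$ can be deleted.

Let $G(y)$ be the value of $\rho$ when $v_j$ is replaced by $y\ge m$. This function is concave and nondecreasing. For each $i\ne j$, merging $j$ into $i$ shows that $G(v_i)$ is the value with $j$ deleted. If some such $v_i$ exceeds $m$, then $G(m)=G(v_i)$, so $G$ is constant. Otherwise (R1) gives $m\le G(y)\le\mathbb EX=m$.

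The other properties hold for any minimum of expectations over a set containing $p$. They transfer to $R$ by representing $m$ as the value of an extra state of probability zero. ∎

**Lemma 2.** *A rule with convex level sets is either the full rule or of the form (3) for a unique admissible $\psi$.*

*Proof.* Suppose that the rule is not full. By Lemma 1, there is $\omega\in[0,1)$ such that
$$R(x,m)=(1-\omega)x+\omega m\quad\text{for all constants }x\ge m.\tag{5}$$
Fix $x_1>0$ with $R(x_1,-1)>0$.

*Step 1: separation.* This step adapts the argument of [12], [16]. Let $F\subset[-1,\infty)$ be finite and contain $-1$ and $x_1$. On $\Delta_F$, the function $\mu\mapsto R(\mu,-1)$ is continuous with convex level sets. By the intermediate value theorem, it is monotone on every segment. Hence $A=\{\mu:R(\mu,-1)>0\}$ and its complement are both convex.

Separate them by a nonzero functional $L(\mu)=\sum_xu_F(x)\mu(x)$, with $L\ge0$ on $A$ and $L\le0$ off $A$. The set $A$ is nonempty and relatively open, and its complement contains a neighborhood of $\delta_{-1}$. So $L$ takes both signs, and each of its zeros is a limit of points of either sign. It follows that $A=\{L>0\}$ and $u_F(-1)<0$.

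Normalize $u_F(-1)=-1$. If $\delta_x\in A$, then $u_F(x)$ is determined by the point where the segment $[\delta_{-1},\delta_x]$ enters $A$. Otherwise it is determined by the segment $[\delta_x,\delta_{x_1}]$. The functions $u_F$ are therefore restrictions of a unique $u$ with $u(-1)=-1$ and
$$R(X,-1)>0\iff\mathbb Eu(X)>0\qquad(X\ge-1).\tag{6}$$

*Step 2: concavity.* Suppose that replacing a component $\mu_1$ of a mixture by $\mu_2$ never decreases $R(\cdot,-1)$. Then $\int u\,d\mu_1\le\int u\,d\mu_2$. Indeed, choose a small $\lambda>0$ and a law $\nu$ on $\{-1,x_1\}$ such that $u$ has mean zero under $\lambda\mu_2+(1-\lambda)\nu$. By (6), its mean under $\lambda\mu_1+(1-\lambda)\nu$ cannot be positive.

By monotonicity of $R$, this applies to $\mu_1=\delta_x$ and $\mu_2=\delta_y$ with $x\le y$. It also applies to $\mu_1=\frac12(\delta_x+\delta_y)$ and $\mu_2=\delta_{(x+y)/2}$: average a random variable with the copy in which those two outcomes are exchanged, and use concavity of $R$. Thus $u$ is nondecreasing and midpoint concave, hence concave.

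Since $u(x_1)>0$, the slope of $u$ is positive wherever $u\le0$. Also $u(0)\le0$ by (5) and (6), so $u<0$ on $[-1,0)$.

*Step 3: monotonicity in the worst neighbor.* For $0<\theta<1$, Lemma 1 gives
$$R(\theta X,-1)=\theta R(X,-1/\theta)\le\theta R(X,-1).$$
By (6),
$$\mathbb Eu(X)=0\ \Longrightarrow\ \mathbb Eu(\theta X)\le0.\tag{7}$$
Taking $X$ on $\{-1,x_1\}$ and letting $\theta\uparrow1$ shows that $u$ is continuous at $-1$.

Next let $x,y$ be differentiability points with $u(x)<0<u(y)$. Give them probabilities proportional to $u(y)$ and $-u(x)$, respectively. Differentiating (7) at $\theta=1$ gives $\mathbb E[Xu'(X)]\ge0$, that is,
$$\frac{xu'(x)}{u(x)}\le\frac{yu'(y)}{u(y)}.$$
Let $\alpha$ be the supremum of the left side. It is finite, and it is positive because the left side is positive on $(-1,0)$. Then $xu'(x)\ge\alpha u(x)$ at every differentiability point. This includes a zero of $u$, where $x\ge0$.

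Integration gives $u(y)\ge u(x_1)(y/x_1)^\alpha$ for $y\ge x_1$. So $u$ is unbounded, and concavity forces $\alpha\le1$. Hence $\psi(w)=u(w-1)+1$ is admissible.

Finally, for every $d>0$, Lemma 1 and (6) show that $R(X,m)>m+d$ exactly when $\mathbb E\psi((X-m)/d)>1$. This is (3). ∎

From now on, $u(x)=\psi(1+x)-1$, so that (2) reads $xu'(x)\ge\alpha u(x)$.

**Lemma 3.** *For admissible $\psi$, we have $\psi(w)\le w$, and (3) defines a covering rule.*

*Proof.* Letting $w\downarrow0$ in (2) gives $\psi'(0+)\le1$. Thus $\psi(w)\le w$ and $[W]_\psi\le\mathbb EW$. The Orlicz mean is nondecreasing, positively homogeneous and continuous in $p$. It is also superadditive, because with $d_i=[W_i]_\psi>0$,
$$\psi\Big(\frac{W_1+W_2}{d_1+d_2}\Big)\ge\sum_{i=1}^2\frac{d_i}{d_1+d_2}\,\psi\Big(\frac{W_i}{d_i}\Big).$$

We claim that $m+[X-m]_\psi$ is nondecreasing in $m\le\min_Nv$. Take $m<m'\le\min_Nv$ and put $d=[X-m]_\psi>0$. Translate so that $m=-d$. Then $\mathbb Eu(X/d)=0$, and we must show $m'+[X-m']_\psi\ge0$.

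This is clear if $m'\ge0$, so let $m'=-d'$ with $0<d'<d$. For $x\ge-d'$, the map $\theta\mapsto\theta^\alpha u(x/\theta)$ is nonincreasing on $[d',d]$. This follows from (2) when $x\ne0$, and from $u(0)\le0$ when $x=0$. Hence $\mathbb Eu(X/d')\ge0$, which means $[X-m']_\psi\ge d'$, as claimed.

Consequently
$$\rho(p,v)=\max_{m\le\min v}\{m+[v-m]_\psi\},$$
a form resembling the optimized risk measures of [17]. This function of $v$ is superadditive, positively homogeneous and nondecreasing, and it commutes with adding constants. It is therefore the lower support function of a unique compact convex subset of $\Delta_N$. Condition (R1) follows from $\rho(p,v)\le p\cdot v$, and (R2) was noted above. Condition (R3) holds because merging preserves both the law and the minimum. ∎

**Lemma 4.** *FedOQ satisfies (1), and $\bar Q_t\to Q^\star$.*

*Proof.* In the notation (4),
$$(\bar{\mathcal T}Q-Q)(s,a)=[W]_\psi-d,$$
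with the mean taken under $\bar P(\cdot|s,a)$. Whenever $d=[W]_\psi$, we have $\mathbb Eg(W,d)=0$. Applied to a single environment, this proves (1). The function $g$ is bounded, since $W\in[0,H]$ and $|d|\le H$.

*Claim.* For each $\epsilon>0$ there is $c>0$ with the following property. If the tables $Q^1,\dots,Q^K$ are within $c$ of a table $Q$, then for either sign,
$$\pm(\bar{\mathcal T}Q-Q)(s,a)\ge\epsilon\ \Longrightarrow\ \pm\frac1K\sum_kF_k(Q^k)(s,a)\ge c.\tag{8}$$

Suppose not. By compactness, there are counterexamples with $c\to0$, a fixed sign and a fixed $(s,a)$, in which all tables converge to one table. Let $W$ and $d$ correspond to this limit.

If $d>0$, the average in (8) tends to a positive multiple of $\mathbb E_{\bar P}\psi(W/d)-1$. This is nonzero and has the sign of $[W]_\psi-d$, a contradiction.

If $d\le0$, the sign must be $+$. Concavity gives $g(W',d')\ge W'-H/\psi(H/d')$ for $d'>0$, and the last term vanishes as $d'\downarrow0$. The lower limit of the average is therefore at least $\mathbb E_{\bar P}W-d\ge[W]_\psi-d\ge\epsilon$. This contradiction proves the claim.

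Now let $e_t=\|\bar Q_t-Q^\star\|_\infty$ and fix $\epsilon>0$. Since $g$ is bounded and $\lambda_t\to0$, we have $\|Q^k_t-\bar Q_t\|_\infty\to0$. Take $t$ large.

At an entry where $\bar Q_t-Q^\star\ge\gamma e_t+\epsilon$, contraction gives $\bar{\mathcal T}\bar Q_t-\bar Q_t\le-\epsilon$. No agent is clipped at $0$ there, so by (8) the entry decreases by at least $c\lambda_t$. At any other entry, $\bar Q_{t+1}-Q^\star\le\gamma e_t+2\epsilon$. Together with the symmetric argument,
$$e_{t+1}\le\max\{e_t-c\lambda_t,\ \gamma e_t+2\epsilon\}.$$
Since $\sum_t\lambda_t=\infty$, we obtain $\limsup_te_t\le3\epsilon H$. As $\epsilon$ was arbitrary, $e_t\to0$. ∎

The classification singles out the set chosen in [1].

**Corollary 1** (Divergence balls). *If a federable rule has a convex graph $\{(p,q):q\in\mathcal U_N(p)\}$ for every $N$, then it equals $\mathcal P_\omega$ for some $\omega\in[0,1]$. This applies to every federable $f$-divergence ball.*

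*Proof.* A convex graph makes $\rho$ convex in $p$. Suppose the rule is generated by $\psi$. Let $w_1,w_2>0$ be differentiability points with $\psi(w_2)>1$. Take $v=(0,w_1,w_2)$, and regard $\rho$ as a function of the probabilities $(p_1,p_2)$ of the last two outcomes.

It equals $1$ on the line $p_1\psi(w_1)+p_2\psi(w_2)=1$, which crosses the interior of the simplex. On that line, implicit differentiation gives
$$\nabla\rho=\frac{(\psi(w_1),\psi(w_2))}{p_1w_1\psi'(w_1)+p_2w_2\psi'(w_2)}.$$
The tangent plane at one point of the line lies below $\rho$ and touches it along the whole line. So the gradient, and hence the denominator, is constant there.

It follows that $w\psi'(w)/\psi(w)$ takes the same value at $w_1$ and $w_2$. Varying $w_1$ shows that $\psi$ is a multiple of a power function. Since $\psi(w)\le w$ for all $w$, it equals $(1-\omega)w$. ∎

Kullback–Leibler, $\chi^2$, Hellinger and total variation balls of positive radius can delete a sufficiently rare outcome, whereas $\mathcal P_\omega$ with $\omega<1$ cannot. None of these balls is therefore federable, unless it is the full rule.

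### 3.4 Failure of the Remaining Rules

One might hope that a rule outside the family incurs only a small bias when the environments are close. Over long horizons this is false.

**Theorem 2** (Full-range error). *Let $\mathcal U$ be a rule that is not federable, and fix $K\ge2$ and $\kappa,\epsilon\in(0,1)$. For all $\gamma$ close enough to $1$, there is a federation of heterogeneity at most $\kappa$ whose environments share one optimal table $Q^\circ$, while*
$$\|Q^\circ-Q^\star\|_\infty\ge(1-\epsilon)H.$$
*Every averaging algorithm started at $Q^\circ$ stays there. Averaged robust value iteration converges to $Q^\circ$ from every initial table.*

*Proof.* Take $N,v,p_1,p_2,\bar p$ from Lemma 5 below. Normalize so that $\|v\|_\infty\le1$ and $\rho(p_1,v)=\rho(p_2,v)=0$, and let $\eta=\rho(\bar p,v)\ne0$. Choose $0<h<\epsilon/8$ and $n=\lceil2/(|\eta|h)\rceil$.

The MDPs have one action, and their states form a tree whose nodes carry labels. The root has label $\epsilon/4$ if $\eta>0$, and $1-\epsilon/4$ if $\eta<0$. A node with label $x$ is an absorbing leaf if $x\notin[h,1-h]$ or if its depth is $n$. Otherwise it has a child with label $x+hv_i$ for each $i\in N$. The reward at a node is its label, which lies in $[0,1]$.

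Agent 1 moves to a child according to $p_1$, and the other agents according to $p_2$. Assumption 1 holds, and the heterogeneity is at most $\kappa$. The table $Q^\circ=Hx$ solves every local Bellman equation, because
$$x+\gamma H\big(x+h\rho(p_j,v)\big)=Hx,\qquad j=1,2.$$

Now consider the covering set around $\bar P$. If $\eta>0$, every kernel in it gives the label a drift of at least $\eta h$ per step until a leaf is reached. If $\eta<0$, select the kernel that always uses a minimizer in $\rho(\bar p,v)$, which gives drift $\eta h$.

In both cases, the martingale part of the label has total variance at most $nh^2=O(h)$. By Kolmogorov's maximal inequality, its absolute value stays below $\epsilon/8$ with probability $1-O(h/\epsilon^2)$. On this event, the label cannot exit at the end of $[h,1-h]$ near its starting point. Nor can the walk last $n$ steps, since its accumulated drift would have size at least $2$. It therefore exits at the opposite end.

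Under any kernel, the value at the root divided by $H$ is within $1-\gamma^n$ of the expected leaf label. Choose $h$ small and then $\gamma$ close to $1$. At the root, $Q^\star/H\ge1-\epsilon/2$ if $\eta>0$, and $Q^\star/H\le\epsilon/2$ if $\eta<0$. This proves the bound.

The last two assertions follow from (1) and from the fact that every $\mathcal T_{\mathcal M_k}$ contracts toward $Q^\circ$. ∎

**Lemma 5.** *If $\mathcal U$ is not federable, there are $N$, $v$ and fully supported $p_1,p_2$ such that, with $\bar p=\frac1Kp_1+\frac{K-1}Kp_2$,*
$$\rho(p_1,v)=\rho(p_2,v)\ne\rho(\bar p,v),\qquad p_1,p_2\ge(1-\kappa)\bar p.$$

*Proof.* By Theorem 1, some $\varrho=\rho(\cdot,v)$ fails to be monotone on a segment. This persists under small perturbations, so we may take the segment in the interior of $\Delta_N$. After shortening it to $(p^\theta)_{0\le\theta\le1}$, the function $\varrho$ is nonconstant on it and $\varrho(p^0)=\varrho(p^1)$. Normalize $\min v=v_o=0$.

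We first show that
$$\varrho\big((1-\lambda)p+\lambda\delta_o\big)\le(1-\lambda)\varrho(p).\tag{9}$$
Let $X$ have the law of $v$ under $p$, and let $J$ be independent and uniform on $[n]$. The variables $X\mathbf 1\{J\ne j\}$ have a common law, and their average is $(1-1/n)X$. Concavity of $R$ gives (9) for $\lambda=1/n$. Iteration and continuity give it for all $\lambda$.

Let $Z=\{i:v_i=0\}$. We have $\varrho(p)=0$ exactly when a member of $\mathcal U_N(p)$ is supported on $Z$. By (R3) this depends only on $p(Z)$, and by (9) it persists when $p(Z)$ increases. Hence both $\{\varrho=0\}$ and $\{\varrho>0\}$ are convex. Since $\varrho$ is nonconstant on our segment and has equal endpoint values, $c:=\min_\theta\varrho(p^\theta)>0$.

By (9), there is a unique $z(\theta)\ge0$ for which
$$q^\theta=\frac{p^\theta+z(\theta)\delta_o}{1+z(\theta)}\quad\text{satisfies}\quad\varrho(q^\theta)=c.$$
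The function $z$ is bounded and has a closed graph, so it is continuous. It vanishes somewhere but not everywhere, and it vanishes at both endpoints or at neither. Thus it is not affine. Consequently, it is not affine on some closed interval $I$ so short that $q^\theta\ge(1-\kappa)q^{\theta'}$ for all $\theta,\theta'\in I$.

Mixtures of $q^\theta$ and $q^{\theta'}$ correspond to points on the chord joining $(\theta,z(\theta))$ and $(\theta',z(\theta'))$. If every such mixture with weight $1/K$ had value $c$, then every chord over $I$ would meet the graph at an interior point. A continuous function with that property is affine. So some pair $q^\theta,q^{\theta'}$ has the required properties. ∎

## 4 Practical FRL Algorithms with One Sample per Update

### 4.1 Sample-Based FedOQ

Let $C\subset(0,1]\times[0,1)$ be compact with $\max_{(z,c)\in C}(z+c)=1$, and put $\ell=\min_{(z,c)\in C}(z+c)$. The generator
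$$\psi_C(w)=1+\min_{(z,c)\in C}\{z(w-1)-c\}$$
is admissible with $\alpha=1$. For these rules, a simpler update is available.

**Local update:** For each $(s,a)$, agent $k$ independently draws one $s'\sim P_k(\cdot|s,a)$. With $\mathrm{td}(x)=r(s,a)+\gamma V_Q(x)-Q(s,a)$, it sets
$$Q(s,a)\leftarrow Q(s,a)+\lambda_t\min_{(z,c)\in C}\Big\{z\,\mathrm{td}(s')+c\min_{x\in\mathcal N_k^s}\mathrm{td}(x)\Big\}.\tag{10}$$

**Global update:** The server averages the tables every $E$ steps.

The choice $C=\{(1-\omega,\omega)\}$ gives sampled FedRQ. The choice $C=\{(1,0),(\beta,0)\}$ gives the asymmetric update of [7], [9].

**Theorem 3** (Linear speedup). *Let $\bar H=H/\ell$, $n_t=t+2\bar H+E$ and $\lambda_t=2\bar H/n_t$. For $T\ge1$, with probability at least $1-\zeta$,*
$$\|\bar Q_T-Q^\star\|_\infty\le c_0H\left(\frac{E\bar H^2}{T}+\sqrt{\frac{\bar H^3L}{KT}}\right),\qquad L=\log\frac{2|\mathcal S||\mathcal A|T}{\zeta},$$
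*where $c_0$ is an absolute constant. If (10) is replaced by its expectation, the square-root term is absent.*

*Proof.* Update (10) moves $Q(s,a)$ by a fraction $\lambda_t\le1$ toward the target
$$\min_{(z,c)\in C}\big\{(1-z-c)Q(s,a)+z\big(r+\gamma V_Q(s')\big)+c(r+\gamma m)\big\}\in[0,H].$$
This target is $(1-1/\bar H)$-Lipschitz in $Q$. Let $T_kQ$ be its expectation for agent $k$.

For $d>0$, the minimum in (10) equals $d(\psi_C(W/d)-1)$. At $Q^\star$ we have $d=[W]_{\psi_C}$, so its mean under $\bar P$ is zero. This also holds when $d=0$, since then $W=0$ almost surely. Hence $\frac1K\sum_kT_kQ^\star=Q^\star$.

The rest is a standard separation of noise and drift (cf. [10], [20]). Let $\xi_t$ be the average sampling error of the $K$ targets. Define
$$Z_0=0,\qquad Z_{t+1}=(1-\lambda_t)Z_t+\lambda_t\xi_t,\qquad e_t=\|\bar Q_t-Z_t-Q^\star\|_\infty.$$
With $D_t=\max_k\|Q_t^k-\bar Q_t\|_\infty$, contraction gives
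$$e_{t+1}\le(1-2/n_t)e_t+\lambda_t\big(\|Z_t\|_\infty+D_t\big).\tag{11}$$

At most $E-1$ steps have passed since the last averaging, each with step size at most $2\lambda_t$. Thus $D_t\le2EH\lambda_t$.

The sum $\sigma_t$ of the squared weights in $Z_t$ obeys $\sigma_{t+1}=(1-\lambda_t)^2\sigma_t+\lambda_t^2$. Since $(1-\lambda_t)\lambda_{t-1}\le\lambda_t$, induction gives $\sigma_{t+1}\le\lambda_t\le2\lambda_{t+1}$. The Azuma–Hoeffding inequality and a union bound then give $\|Z_t\|_\infty\le H\sqrt{\lambda_tL/K}$ for all $t\le T$, with probability at least $1-\zeta$.

Multiplying (11) by $n_t(n_t-1)$ and summing over $t<T$ yields
$$(n_T-1)(n_T-2)\,e_T\le n_0^2H+TH\Big(2\bar H\sqrt{2\bar HLn_T/K}+8E\bar H^2\Big).$$
Use $n_T\ge\max\{T,4\}$ and $n_0\le3E\bar H^2$, and add the bound on $\|Z_T\|_\infty$. ∎

### 4.2 Learning without Common Neighboring Sets

The next statement is the federated counterpart of the expectile characterization in [13]–[15]. It shows that the additional freedom in Theorem 1 comes from Assumption 1.

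**Corollary 2.** *A rule other than the full rule is federable without Assumption 1 if and only if it is $\mathcal E_\beta$ for some $\beta\in(0,1]$.*

*Proof.* For $\mathcal E_\beta$, update (10) has $c=0$ and never uses the neighboring sets. Theorem 3 therefore applies without Assumption 1.

Conversely, the rule has a generator by Theorem 1. Use one action and absorbing states with values $-1$, $0$ and $x_1$, affinely rescaled into $[0,1]$, where $u(x_1)>0$. From an initial state, agent 1 moves to the state of value $0$. The other agents use the law on $\{-1,x_1\}$ under which $u$ has mean zero.

All agents have the same optimal table. Under $\bar P$, the worst neighbor has value $-1$ and $u$ has mean $u(0)/K$. Hence (1) forces $u(0)=0$. Concavity now gives $xu'(x)\le u(x)$. Together with (2) and the negative values of $u$, this forces $\alpha=1$ and $xu'(x)=u(x)$. So $u$ is linear on each side of $0$. ∎

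## 5 Conservatism of Federable Covering Sets

Fix $\kappa\in(0,1/2]$ and $H\ge2$, and put $b_0=1-\kappa$ and $b_1=1+(K-1)\kappa$. A rule *covers* if its set around $\bar P$ contains every $P_k$ whenever the heterogeneity is at most $\kappa$. This is equivalent to containing the band
$$\mathcal B(p)=\{q\in\Delta_N:b_0p\le q\le b_1p\}.$$
Indeed, the lower bounds on the other $K-1$ kernels give $P_k\le b_1\bar P$. Conversely, any $q\in\mathcal B(p)$ occurs in the MDPs from the proof of Theorem 1, when the other agents have $(Kp-q)/(K-1)$.

We measure conservatism by how far the certified value can fall below the value that a stationary policy can guarantee to all agents:
$$\mathrm{Gap}(\mathcal U)=\sup\ \frac1H\Big(\sup_\pi\min_kV^\pi_{P_k}(s)-V_{Q^\star}(s)\Big).$$
Here $V_P^\pi$ is the ordinary discounted value. The outer supremum is over states and over federations of $K$ agents with heterogeneity at most $\kappa$.

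**Theorem 4** (Least conservatism). *The rules $\mathcal P_\kappa$, $\mathcal E_{b_0/b_1}$ and $\mathcal B$ cover, and*
$$\mathrm{Gap}(\mathcal P_\kappa)\le\kappa H,\qquad \mathrm{Gap}(\mathcal E_{b_0/b_1})\le\kappa K\sqrt H,\qquad \mathrm{Gap}(\mathcal B)\le\kappa\sqrt{2KH}.$$
*For an absolute constant $c_1>0$, every federable rule that covers satisfies*
$$\mathrm{Gap}(\mathcal U)\ge c_1\min\{1,\ \kappa H,\ \kappa K\sqrt H\}.$$
*Moreover, $\mathrm{Gap}(\mathcal P_\kappa)\ge c_1\min\{1,\kappa H\}$.*

*Proof.* All three sets contain $\mathcal B(p)$, so they cover.

*Upper bounds.* It suffices to bound $|V^\pi_P-V^\pi_{P'}|/H$ for $P,P'$ in the covering set. The quantity $V_P^\pi/H$ is the expected reward at an independent geometric time of mean at most $H$. The difference is thus at most the total variation distance between the stopped trajectories.

For $\mathcal P_\kappa$, corresponding rows differ by at most $\kappa$ in total variation. Coupling gives the bound $\kappa H$.

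If every row has $\chi^2$ divergence at most $\epsilon$ from $\bar P$, its Kullback–Leibler divergence is also at most $\epsilon$. The chain rule, Pinsker's inequality and the triangle inequality then give $\sqrt{2\epsilon H}$. A density with values in $[z_0,z_1]$ has variance at most $(z_1-1)(1-z_0)$. For $\mathcal B$ this gives $\epsilon=(K-1)\kappa^2$. For $\mathcal E_\beta$ with $\beta=b_0/b_1$, it gives
$$\epsilon=\frac{(1-\beta)^2}{4\beta}=\frac{K^2\kappa^2}{4b_0b_1}\le\frac{K^2\kappa^2}{3}.$$

*Lower bounds.* Let $\omega$ be as in (5), with $\omega=1$ for the full rule. Both instances below have identical agents.

*Case 1: $\omega\ge\kappa/3$.* Consider a state with reward $1$ and two actions, which stay there or move to an absorbing state with reward $0$. Its true optimal value is $H$. Its robust value solves $V=1+\gamma(1-\omega)V$. Hence
$$\mathrm{Gap}(\mathcal U)\ge\frac{\gamma\omega H}{1+\gamma\omega H}\ge\frac1{12}\min\{1,\kappa H\}.$$
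This case includes $\mathcal P_\kappa$.

*Case 2: $\omega<\kappa/3$.* We show that covering a rare event forces the rule to distort a fair coin substantially. The zero of $u$ is $x_0=\omega/(1-\omega)\le\kappa/2$. Put
$$\sigma=1-\frac{b_0}{b_1}=\frac{K\kappa}{b_1}\ge\frac12\min\{1,K\kappa\}.$$

Let $X=0$ with probability $1/K$ and $X=1$ otherwise. The band can lower the probability of $1$ to $b_0(1-1/K)$, so $[X]_\psi\le b_0(1-1/K)$. With $y=b_1/(b_0(K-1))$, this says
$$u(y)\le\frac1{K-1}=(1-\sigma)y.$$
Also $x_0/y\le\sigma/2$. Let $x$ solve $u(x)=1$, so that $x\ge y>x_0$. By concavity,
$$\frac1x\le\frac{u(x)}{x-x_0}\le\frac{u(y)}{y-x_0}\le\frac{1-\sigma}{1-\sigma/2}\le1-\frac\sigma2.$$
A fair coin with values $0$ and $1$ has Orlicz mean $1/(1+x)\le1/2-\sigma/8$. The set around a fair coin therefore contains every heads probability in $[1/2-\sigma/8,\,1/2]$.

Let $n=2j+1$ be the largest odd integer not exceeding $H$. Then $n\ge H/3$ and $\gamma^n\ge1/4$. Consider the one-action MDP that tosses $n$ fair coins and then pays $1$ forever if the majority are heads. All other rewards are $0$.

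As a function of the heads probability $p$, the probability of a majority has derivative
$$n\binom{2j}{j}\big(p(1-p)\big)^j\ge\sqrt{n/8}\qquad\text{for }|p-\tfrac12|\le\frac1{2\sqrt n}.$$
Here we used $4^{-j}\binom{2j}{j}\ge1/\sqrt{2n}$ and $(1-1/n)^j\ge1/2$. Therefore
$$\mathrm{Gap}(\mathcal U)\ge\frac14\sqrt{\frac n8}\,\min\Big\{\frac\sigma8,\frac1{2\sqrt n}\Big\}\ge c_1\min\{1,\kappa K\sqrt H\}.\qquad∎$$

Since the gap never exceeds $1$, the better of $\mathcal P_\kappa$ and $\mathcal E_{b_0/b_1}$ is optimal among all federable covers, up to a constant factor. For example, take $\kappa=1/H$. With a fixed number of agents, FedRQ has a constant gap, while the expectile of level $(1-\kappa)/(2+(K-2)\kappa)$ has gap $O(H^{-1/2})$. With $K\approx\sqrt H$, every federable cover has a constant gap, while the band, which is not federable, has gap $O(H^{-1/4})$.

## 6 Conclusions

We classified the continuous, merge-compatible covering rules that can be learned by averaging Q tables. Apart from the full rule, they are the Orlicz rules satisfying (2). Every other such rule can fail by almost the whole value range under arbitrarily small heterogeneity. The contamination set of Hwang and Hong is the only divergence ball in the family, and it is order-optimal for large federations. The expectile, which they use to approximate a minimum, is itself an order-optimal covering rule for small federations. Metric-dependent rules, and protocols that exchange a bounded number of additional statistics, remain to be classified.
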